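# A Tight Lower Bound for Dynamic Trees with Few Path Operations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The double scaling algorithm of Ahuja, Goldberg, Orlin, and Tarjan uses dynamic trees of bounded size, and these account for the factor $\log\log U$ in its running time. We show that no general-purpose on-line data structure does better. For $N\ge n$ and $1\le Q\le N$, performing $N$ links and cuts and $Q$ path operations on an $n$-vertex forest requires $\Omega(N\log z)$ time, where $z=4+Qn/N$. The bound holds in the cell-probe model with $O(\log n)$-bit words, even if each answer may be wrong with probability $1/n$. Trees of bounded size attain it.

It follows that, for dynamic trees and for dynamic connectivity, amortized update time $t_u$ forces query time $n/2^{O(t_u)}$. The best previous result, due to Pătraşcu and Thorup, allowed no error and gave $n^{1-o(1)}$ for $t_u=o(\log n)$. For error probability $1/3$ we obtain a bound of $\Omega(N\log z/\log\log z)$. These are bounds on the data structure, not on the minimum-cost flow problem itself.

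## 1. Introduction

The *dynamic tree problem* is to maintain a forest of rooted trees on $n$ vertices, initially without arcs, under an on-line sequence of operations [12,13]. An *update* is a *link*, which gives a root a parent in another tree, or a *cut*, which deletes an arc. A *path operation* concerns the path from a given vertex to its root. It returns the root (*find-root*), finds an arc of least value (*find-min*), or adds a number to every arc value (*change-value*).

We consider sequences of at most $N$ updates and at most $Q$ path operations. Throughout we assume $4\le n\le N$ and $1\le Q\le N$, and we write

$$z=4+Qn/N. \tag{1}$$

Logarithms are binary.

Our lower bounds are in the *cell-probe model*. Memory consists of $2^w$ cells of $w$ bits, where $w=\Theta(\log n)$. A *probe* reads one cell and may overwrite it, and only probes are charged. A deterministic structure consists of an initial memory and a terminating procedure for each operation. The procedure knows the arguments of the operation and its position in the sequence, and learns everything else by probing.

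A randomized structure is a probability distribution on deterministic ones. Since our sequences have bounded length, this distribution may be taken to be discrete. The structure has *error* $\delta$ if, on every fixed legal sequence, each answer is wrong with probability at most $\delta$. Lower bounds in this model apply to random-access machines with the same word length.

Dynamic trees take $O(\log n)$ time per operation, but flow algorithms often make many more updates than path operations. Goldberg and Tarjan [6] took advantage of this by limiting the size of the trees. Ahuja, Goldberg, Orlin, and Tarjan [1] used the same device in their double scaling algorithm. On a network with $n$ vertices, $m$ arcs, integer capacities at most $U$, and integer costs of magnitude at most $C$, that algorithm performs $O(\log(nC))$ refinements. Each refinement makes $O(nm)$ updates and $O(m\log U)$ augmentations. Trees of size about $\log U$ then give a total time of $O(nm\log\log U\log(nC))$. In effect the algorithm pays $\log\log U$ per update in order to traverse a path about $\log U$ times faster than by walking along it. We ask whether so modest a speedup can be bought for less.

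Known lower bounds do not settle this. Let $t_u$ and $t_q$ be the amortized update and query times for connectivity in a changing graph.

- Pătraşcu and Demaine [9] proved $t_u\log(2+t_q/t_u)=\Omega(\log n)$, even for disjoint paths and polynomially small error. This says nothing once $t_q=n^{\Omega(1)}$.
- Pătraşcu and Thorup [10] proved, for structures that never err, that $t_u=o(\log n)$ implies $t_q\ge n^{1-o(1)}$. In our notation their argument gives $\Omega((\log z)^2/\log n)$ probes per update. This is trivial for $z\le 2^{\sqrt{\log n}}$, whereas double scaling with polynomially bounded capacities has $z=O(\log n)$.
- Alman, Wang, and Yu [2] proved a logarithmic bound that tolerates constant error. Their theorem charges updates and queries alike, so it does not constrain a structure with slow queries.

We prove that $\Omega(N\log z)$ probes are necessary for every structure with error $1/n$. This is tight for all $n$, $N$, and $Q$ in the range above. For error $1/3$ we lose a factor of $\log\log z$. Both bounds hold when the trees are paths and the only question ever asked is whether two fixed vertices are connected.

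From [9,10] we take a grid of permutations updated in bit-reversal order, and a count of the cells shared by adjacent intervals of time. From [10] we also take the idea of checking a coloring with few queries. To these we add three things.

(1) The later interval chooses the colors at *both* ends of the paths. In [10] one end has a fixed coloring, so the earlier interval need pass on only $O(\log z)$ bits per arc. In our sequence it must pass on $\Omega(\log n)$ bits per arc, unless it learns a constant fraction of the information in the colors.

(2) We measure separately what the earlier interval learns, as in asymmetric communication complexity [8]. We show that this is $O(1)$ bits per probe, regardless of the word length.

(3) We prove two information inequalities that remain valid in the presence of error. Their proofs build on the conditioning method of Bar-Yossef, Jayram, Kumar, and Sivakumar [3].

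Six sections follow. Section 2 isolates a special case of the problem and recalls the upper bound. Section 3 constructs a generic hard sequence. Sections 4 and 5 specialize it to small error and to constant error. Section 6 applies the results to double scaling, and Section 7 discusses their scope and some open problems.

## 2. The Path Problem

In the *path problem* there are $n$ vertices, two of which are named $s$ and $t$. An update inserts or deletes a specified arc $(v,v')$. A sequence is legal if the arcs always form vertex-disjoint directed paths and no arc ever leaves $t$. A *query* asks whether there is a path from $s$ to $t$.

One call of *find-root*$(s)$ answers a query, and so does one undirected connectivity query. A lower bound for the path problem is therefore a lower bound for dynamic trees and for dynamic connectivity.

The following upper bound is implicit in [1,6]. We include it for comparison. It uses the fact that $j$ dynamic tree operations, including size queries, take $O(j\log(z+1))$ time if the trees start as single vertices and never have more than $z$ vertices [12,13].

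**Theorem 2.1.** A deterministic structure performs $N$ updates and $Q$ path operations in $O(N\log z)$ time.

*Proof.* Each arc is *solid* or *deferred*. The solid arcs form dynamic trees of at most $z$ vertices. A link creates a deferred arc, and a cut takes at most one dynamic tree operation.

A path operation climbs from its vertex to the root. Suppose it reaches the root of a solid tree that has a deferred outgoing arc. If the two solid trees joined by this arc have at most $z$ vertices together, it makes the arc solid. Otherwise it crosses the arc.

An arc becomes solid at most once per link. At the end of a climb the solid trees visited are disjoint, and any two consecutive ones have more than $z$ vertices together. Hence there are at most $2n/z$ crossings. Values on the path can be searched or changed with $O(1)$ operations per tree visited. The total time is $O(n+(N+Q+Qn/z)\log z)=O(N\log z)$. □

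When $z$ is bounded, the matching lower bound is easy.

**Lemma 2.2.** A structure for the path problem with error $1/3$ makes $\Omega(N)$ expected probes on some sequence of at most $N$ updates.

*Proof.* Consider a position in a sequence at which there are no arcs. Inserting $(s,t)$ and inserting $(s,v)$, for a third vertex $v$, require different answers to an immediately following query. So with probability at least $1/3$, at least one of these two insertions would make a probe. One of them therefore makes a probe with probability at least $1/6$. Perform that insertion, delete the arc, and repeat. □

In Sections 3–5 we may thus assume that $Qn/N\ge2^{80}$. Let $k=2^\ell$ be the largest power of two not exceeding $(Qn/N)^{1/4}$. Put $M=\lfloor n/(12k)\rfloor$ and $\lambda=\log(M/2k)$. Since $Q\le N$, we have $k\le n^{1/4}$ and $M\ge2\sqrt n$. Hence

$$\ell=\Theta(\log z),\qquad n/24\le kM\le n/12,\qquad \log M\ge 41,\qquad \lambda\ge\tfrac14\log n\ge\ell\ge20. \tag{2}$$

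## 3. A Generic Hard Sequence

Write $[M]=\{1,\dots,M\}$. Besides $s$ and $t$ we use vertices $a(j,x)$ and $b(j,x)$, for $0\le j\le k$ and $x\in[M]$. For $0\le j<k$, *column* $j$ holds a permutation $\pi_j$ of $[M]$, represented by the $2M$ arcs

$$a(j,x)\to a(j+1,\pi_j(x)),\qquad b(j+1,\pi_j(x))\to b(j,x).$$

The $b$-paths thus retrace the $a$-paths backward, as in an Euler tour.

Suppose that the arcs of column $j$ have been deleted. Let $\pi=\pi_{j-1}\circ\cdots\circ\pi_0$, which we call the *prefix* at $j$. A *test* is a pair of sets $X=\{x_1<\dots<x_q\}$ and $Y$, both contained in $[M]$. It is carried out as follows.

*test*$(X,Y)$. Insert $a(j,v)\to b(j,v)$ for each $v\in Y$. Insert $s\to a(0,x_1)$, the arcs $b(0,x_i)\to a(0,x_{i+1})$ for $i<q$, and $b(0,x_q)\to t$. (If $X$ is empty, insert $s\to t$ in place of these.) Make one query. Delete the arcs just inserted.

A path from $a(0,x)$ comes back to $b(0,x)$ if $\pi(x)\in Y$, and otherwise ends at $a(j,\pi(x))$. So the operations are legal for *every* $X$ and $Y$, and the correct answer is yes exactly when $\pi(X)\subseteq Y$.

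A *check* is a list of at most $k$ tests with $\sum|X|\le M$ and $\sum|Y|\le M$. It is *valid* for $\pi$ if $\pi(X)\subseteq Y$ in every test. The *verdict* of the structure is to accept the check if it answers yes to all the queries, and to reject it otherwise. A structure with error $\delta$ accepts an invalid check with probability at most $\delta$. It rejects a valid check of $q$ tests with probability at most $q\delta$.

A *seed* is a check that is valid for the identity permutation. The hard sequence depends on a distribution of seeds, which we leave open for now. The sequence first places the identity in every column. It then performs $\lfloor N/n\rfloor$ *rounds*, each consisting of the following step for $i=0,\dots,k-1$.

*Step $i$.* Let $j$ be the number obtained by reversing the $\ell$ bits of $i$. Delete the arcs of column $j$, and let $\pi$ be the prefix at $j$. Draw a seed, replace each of its sets $Y$ by $\pi(Y)$, and carry out the resulting valid check. Then place a uniformly random permutation in column $j$.

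All random choices are independent. A step makes at most $4M+2(2M+k)\le10M$ updates and at most $k$ queries. By (2) and the choice of $k$, the whole sequence has at most $N$ updates and at most $Q$ queries.

Regard the steps of one round as the leaves of a complete binary tree. Consider an internal node. Let $A$ and $B$ be the intervals of steps below its left and right children, each containing $h$ steps. A *context* specifies all permutations placed outside $A$ and all seeds drawn outside $B$. Fix a context. Let $P_1,\dots,P_h$ be the prefixes checked in $B$, in increasing order of column, and let $y_1,\dots,y_h$ be the corresponding checks. Write $P=(P_i)$ and $y=(y_i)$.

**Lemma 3.1.** Given the context, $P$ determines the operations in $A$. The $P_i$ are uniform, independent of each other, and independent of the seeds in $B$.

*Proof.* The steps of $A$ have binary form $u0v$ and those of $B$ have form $u1v$, where $u$ is fixed. After reversal, the columns of $A$ and $B$ therefore alternate, starting with a column of $A$. Let $\sigma_1,\dots,\sigma_h$ be the permutations placed in $A$, in increasing order of column. Then $P_i$ is a product of $\sigma_1,\dots,\sigma_i$, each occurring once, and of permutations fixed by the context. Solving for $\sigma_1,\sigma_2,\dots$ in turn shows that $(\sigma_i)\mapsto(P_i)$ is a bijection. □

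The operations in $B$ are determined by $y$ and the context. So are their positions, because the seeds fix the number of operations in $A$. Thus every $P$ and every list $y$ of $h$ checks, valid or not, define a legal sequence up to the end of $B$.

Let $W$ and $R$ be the sets of cells probed during $A$ and during $B$, and let $D=W\cap R$. Under the hard distribution, with the context fixed, let $d=\mathbf E|D|$, and let $T$ be the expected number of probes in $A$ and $B$ together.

**Lemma 3.2.** Suppose that $hM\le K(d+T/\ell)$ for every node and every context. Then the hard sequence takes $\Omega(N\log z/K)$ expected probes.

*Proof.* Let $T^*$ be the expected number of probes in a round. Average the hypothesis over contexts and sum it over the nodes of that round. The values of $h$ sum to $k\ell/2$, and those of $T$ sum to $\ell T^*$.

Charge each cell of $D$ to its first probe in $B$. The preceding probe of that cell is in $A$, so the charged probe determines the node. Hence the values of $d$ sum to at most $T^*$. We get $T^*\ge kM\ell/(4K)$, and the lemma follows from (2). □

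We now summarize what passes between $A$ and $B$ in one random variable. We write $H$ for entropy and $I$ for mutual information, and use their standard properties [5].

A *record* is a discrete random variable $\Pi$, defined for every pair $(P,y)$, that includes the $h$ verdicts given in $B$ and satisfies

$$\Pr[\Pi=\tau\mid P,y]=f(\tau,P)\,g(\tau,y) \tag{3}$$

for some nonnegative functions $f$ and $g$. Variables with property (3) are called pseudotranscripts in [11]. The *costs* of a record, measured under the hard distribution, are

$$\alpha=I(\Pi;P,y),\qquad \beta=I(\Pi;y\mid P).$$

The next lemma separates $W\setminus D$ from $R\setminus D$ by a random set. Pătraşcu and Thorup [10] use a retrieval dictionary for this purpose, which gives a nondeterministic protocol and does not accommodate error. Random separating sets appear in the disjointness protocol of Håstad and Wigderson [7]. Weinstein and Yu [14] give a different asymmetric simulation that preserves error.

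**Lemma 3.3.** For every $p$ with $0<p\le1/2$ there is a record with

$$\alpha\le(2w+1)d+T\log(1/p)+2h,\qquad \beta\le d\log(1/p)+2pT+h.$$

*Proof.* Let $\rho$ be the deterministic structure drawn. Let $\kappa$ be the contents of the cells of $D$ at the end of $A$, and let $o$ be the list of verdicts in $B$. Let $\mu$ be the distribution of a set that contains each address independently with probability $p$. Draw $Z$ from $\mu$, conditioned on containing $W\setminus D$ and avoiding $R\setminus D$. Put $\Pi=(\rho,D,\kappa,o,Z)$. If $\tau$ is a value that can arise from $(P,y)$, then

$$\Pr[\Pi=\tau\mid P,y]=\Pr[\rho]\,\mu(Z)\,p^{-|W\setminus D|}(1-p)^{-|R\setminus D|}. \tag{4}$$

To verify (3), take any tuple $\tau=(\rho,D,\kappa,o,Z)$ with $\Pr[\rho]>0$. Define the *replay* to be the execution of $B$ by $\rho$, starting from the memory as it was before $A$ but with $\kappa$ written into $D$. Let $R'$ be the set of cells that the replay probes. Consider two conditions:

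(a) $D\subseteq W$, the contents of $D$ after $A$ are $\kappa$, and $W\setminus D\subseteq Z$.

(b) $D\subseteq R'$, the verdicts of the replay are $o$, and $(R'\setminus D)\cap Z=\emptyset$.

Condition (a) depends only on $(\tau,P)$, and condition (b) only on $(\tau,y)$. When (a) holds, the replay and the true execution of $B$ start from memories that agree outside $W\setminus D$. If either execution avoids this set, the two are identical.

If $\tau$ can arise from $(P,y)$, then (a) holds and the true execution avoids $W\setminus D$, so (b) holds. Conversely, if (a) and (b) hold, then the replay avoids $W\setminus D$. Hence $R'=R$ and $W\cap R=D$, and $\tau$ can arise. So (3) holds with

$$f=\mathbf 1_{\rm(a)}\Pr[\rho]\,\mu(Z)\,p^{-|W\setminus D|},\qquad g=\mathbf 1_{\rm(b)}(1-p)^{-|R'\setminus D|}.$$

For any nonnegative function $q(\tau)$ with sum at most one, $\alpha\le\mathbf E\log(\Pr[\Pi\mid P,y]/q(\Pi))$. There are at most $2^{2wj}$ pairs $(D,\kappa)$ with $|D|=j$, so we may take

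$$q(\tau)=\Pr[\rho]\,\mu(Z)\,2^{-h}\,2^{-(2w+1)|D|-1}.$$

The bound on $\alpha$ follows from (4), since $1-p\ge p$ and $\mathbf E(|W|+|R|)\le T$.

The same inequality bounds $\beta$ if $q$ is allowed to depend on $P$. Take

$$q(\tau\mid P)=f(\tau,P)\,2^{-h}\,p^{|D|}(1-p)^{|W\setminus D|}.$$

This sums to one. It describes drawing $\rho$, guessing $o$, putting each cell of $W$ into $D$ with probability $p$, and drawing $Z$ from $\mu$ conditioned on containing $W\setminus D$. The ratio of (4) to this quantity is at most $2^hp^{-|D|}(1-p)^{-|W|-|R|}$. Since $\log(1/(1-p))\le2p$, the bound on $\beta$ follows. □

Under the hard distribution $P$ and $y$ are dependent. We shall remove the dependence by conditioning.

**Lemma 3.4.** Let $G$ be independent of $\Pi$ given $(P,y)$, and suppose that $P$ and $y$ are independent given $G$. Then $I(\Pi;P\mid G)\le\alpha$ and $I(\Pi;y\mid G)\le\beta$. Moreover $P$ and $y$ are independent given $(G,\Pi)$.

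*Proof.* We have $I(\Pi;P\mid G)\le I(\Pi;P,y,G)=\alpha$. Also

$$I(\Pi;y\mid G)\le I(\Pi,P;y\mid G)=I(\Pi;y\mid G,P)\le I(\Pi;y,G\mid P)=\beta.$$

The last assertion follows from (3) and Bayes' rule. □

From now on we view $P$ as a single bijection from $L=hM$ *rows* to $L$ *targets*. Rows and targets are each divided into $h$ *blocks* of size $M$, and $P_i$ maps the $i$th block of rows to the $i$th block of targets. Each block has its own check and its own verdict.

## 4. Bounds for Structures with Small Error

Let $\chi$ and $\chi'$ be colorings of the rows and of the targets with $k$ colors. They define one check per block. Its $c$th test takes $X$ to be the rows of color $c$ in the block, and $Y$ to be the targets of color $c$. The check is valid exactly when $\chi'(P(x))=\chi(x)$ for every row $x$ of the block.

As a seed we take the $k$ tests $(X,X)$, where $X$ runs through the color classes of a uniformly random coloring of $[M]$. Under the hard distribution, then, $y=(\chi,\chi')$, where $\chi$ is uniform and independent of $P$, and $\chi'=\chi\circ P^{-1}$.

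**Lemma 4.1.** If the structure has error $\delta\le1/n$, every record satisfies $\alpha/\lambda+\beta/\ell\ge L/4$.

*Proof.* Choose a set $S$ of *pinned* rows by independent fair coins. Call the other rows *free*, and call the targets outside $P(S)$ *free*. Let $G$ consist of $S$, the restriction of $P$ to $S$, and the colors of all free rows and free targets.

Given $G$, the rest of $P$ is a uniform bijection from free rows to free targets that preserves blocks and colors. The colors of the pinned rows are uniform, independent of each other and of $P$, and they determine $y$. So Lemma 3.4 applies.

For a row $x$, let $G_x^0$ and $G_x^1$ be the values that $G$ would take if $S$ were replaced by $S\setminus\{x\}$ and by $S\cup\{x\}$. Define two events:

- $\mathcal A_x$: the true value of $P(x)$ has conditional probability greater than $1/2$ given $(G_x^0,\Pi)$.
- $\mathcal B_x$: the true value of $\chi(x)$ has conditional probability greater than $1/2$ given $(G_x^1,\Pi)$.

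We first show that

$$\Pr[\mathcal A_x]+\Pr[\mathcal B_x]\ge5/6. \tag{5}$$

Fix a value $\gamma$ of $G_x^1$, and let $v$ be the target that it assigns to $x$. Together with a color $c$ for $x$, it determines a value $\gamma_c$ of $G_x^0$. Let $\mathcal P$ and $\mathcal P_c$ be the sets of bijections compatible with $\gamma$ and with $\gamma_c$. Then $\mathcal P=\{P\in\mathcal P_c:P(x)=v\}$ and $|\mathcal P_c|\le M|\mathcal P|$. Let $\mathcal Y_c$ be the set of $y$ compatible with $\gamma_c$. This is also the set of $y$ compatible with $\gamma$ in which $x$ has color $c$. Define

$$F(\tau)=\frac1{|\mathcal P|}\sum_{P\in\mathcal P}f(\tau,P),\qquad F_c(\tau)=\frac1{|\mathcal P|}\sum_{P\in\mathcal P_c\setminus\mathcal P}f(\tau,P),\qquad g_c(\tau)=\frac1{|\mathcal Y_c|}\sum_{y\in\mathcal Y_c}g(\tau,y).$$

Given $\gamma$, the outcome $\chi(x)=c$, $\Pi=\tau$ has probability $F(\tau)g_c(\tau)/k$. At this outcome the conditional probabilities in the definitions of $\mathcal A_x$ and $\mathcal B_x$ are $F/(F+F_c)$ and $g_c/\sum_{c'}g_{c'}$. If neither event occurs, then

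$$F(\tau)g_c(\tau)\le\sum_{c'\ne c}F_c(\tau)g_{c'}(\tau). \tag{6}$$

Now let $c'\ne c$, let $P\in\mathcal P_c\setminus\mathcal P$, and let $y\in\mathcal Y_{c'}$. In $y$ the row $x$ has color $c'$, while the target $P(x)\ne v$ has color $c$. So the check of the block containing $x$ is invalid, and it is accepted with probability at most $\delta$. By (3), the sum of $F_c(\tau)g_{c'}(\tau)$ over all $\tau$ that accept this block is at most $M\delta$.

Sum (6) over $c$ and over the accepting $\tau$ at which neither event occurs, and divide by $k$. The probability that the block is accepted while neither event occurs is then at most $kM\delta\le1/12$. The probability that the block is rejected is at most $k\delta\le1/12$. This proves (5).

Next we bound $\beta$. Given $(G_x^1,\Pi)$, the color of $x$ can be specified by saying whether $\mathcal B_x$ occurs and naming the color if it does not. So $H(\chi(x)\mid G_x^1,\Pi)\le1+(1-\Pr[\mathcal B_x])\ell$. The pinned colors are independent given $G$, each has entropy $\ell$, and each row is pinned with probability $1/2$. Therefore

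$$\beta\ge I(\Pi;y\mid G)\ge\tfrac12\sum_x\bigl(\ell\Pr[\mathcal B_x]-1\bigr). \tag{7}$$

Finally we bound $\alpha$. Let $r_x$ be the number of rows, including $x$, that are free in $G_x^0$ and have the same block and color as $x$. A class of $r$ such rows can be mapped to its targets in $r!\ge(r/e)^r$ ways. Hence

$$H(P\mid G)\ge\tfrac12\sum_x\mathbf E\log(r_x/e).$$

Specifying $P(x)$ in the way that we specified $\chi(x)$ gives

$$H(P\mid G,\Pi)\le\tfrac12\sum_xH(P(x)\mid G_x^0,\Pi)\le\tfrac12\sum_x\bigl(1+\mathbf E[(1-\mathbf 1_{\mathcal A_x})\log r_x]\bigr).$$

The variable $r_x-1$ is binomial with parameters $M-1$ and $1/(2k)$, so $\mathbf E[1/r_x]\le2k/M$. Since $\log u\le u$, we have $\log r_x\ge\lambda-M/(2kr_x)$. Thus $\mathbf E[\mathbf 1_{\mathcal A_x}\log r_x]\ge\lambda\Pr[\mathcal A_x]-1$. Subtracting the two entropy bounds gives

$$\alpha\ge I(\Pi;P\mid G)\ge\tfrac12\sum_x\bigl(\lambda\Pr[\mathcal A_x]-4\bigr). \tag{8}$$

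By (2), (5), (7), and (8),

$$\frac\alpha\lambda+\frac\beta\ell\ge\frac L2\Bigl(\frac56-\frac4{20}-\frac1{20}\Bigr)\ge\frac L4.\qquad\square$$

**Theorem 4.2.** Every cell-probe structure for the path problem with $w=\Theta(\log n)$ and error $1/n$ makes $\Omega(N\log z)$ expected probes on some sequence of at most $N$ updates and at most $Q$ queries.

*Proof.* By Lemma 2.2 we may assume (2). Apply Lemma 4.1 to the record of Lemma 3.3 with $p=1/2$. Since $\lambda\ge\ell$,

$$\frac{hM}4\le\Bigl(\frac{2w+1}\lambda+\frac1\ell\Bigr)d+\frac{2T}\ell+\frac{3h}\ell.$$

The coefficient of $d$ is $O(1)$ by (2), and the last term is at most $hM/8$. So Lemma 3.2 applies with $K=O(1)$. □

*Remark.* The theorem extends to error $n^{-\varepsilon}$ for any fixed $\varepsilon>0$. For large $n$, a majority vote among a constant number of independent copies reduces such an error to $1/n$.

Say that a structure has *amortized times* $t_u,t_q\ge1$ if its expected cost on every sequence is at most $t_u$ per update plus $t_q$ per query, plus a term depending only on $n$.

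**Corollary 4.3.** A structure for dynamic trees or dynamic connectivity with $w=\Theta(\log n)$ and error $1/n$ has $t_q\ge n/2^{O(t_u)}$.

*Proof.* For an integer $j$ with $1\le j\le n$, take $Q=jN/n$ and let $N$ grow through multiples of $n$. Theorem 4.2 gives $t_u+t_qj/n\ge c\log j$ for a constant $c>0$. Let $j=\lceil2^{(t_u+1)/c}\rceil$. If $j\le n$, the inequality gives $t_q\ge n/j$. Otherwise $t_q\ge1>n/j$. □

For dynamic trees this is the true form of the trade-off. With any size limit $j$ between $2$ and $n$, the structure of Theorem 2.1 has $t_u=O(\log j)$ and $t_q=O((n/j)\log j)$.

## 5. Bounds for Structures with Constant Error

The proof of (5) multiplies the error by $kM$, so constant error calls for another seed. We use a single test per block. Thus $y$ consists of a set $X$ of rows and a set $Y$ of targets, and all the checks are valid when $P(X)\subseteq Y$.

The distribution is as follows. Each row $x$ is independently *pinned* or *free*, with equal probability.

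- If $x$ is pinned, then $P(x)\in Y$, and a fair coin decides whether $x\in X$.
- If $x$ is free, then $x\notin X$, and a fair coin decides whether $P(x)\in Y$.

The seed is what this procedure yields on one block when the permutation is the identity.

**Lemma 5.1.** If the structure has error $\delta\le1/200$, every record satisfies $\beta\ge L/40000$ or $\alpha\ge(L/4)\log M$.

*Proof.* Suppose that $\beta<L/40000$. Let $S$ be the set of pinned rows, and call the targets outside $P(S)$ free. Let $G$ consist of $S$ and the restriction of $P$ to $S$. Given $G$, the following are independent and uniform: the block-preserving bijection from free rows to free targets, the subset $X$ of $S$, and the set of free targets in $Y$. So Lemma 3.4 applies.

Draw a second bijection $P'$ from the conditional distribution of $P$ given $(G,\Pi)$. By Lemma 3.4, the variables $P$, $P'$, and $y$ are independent given $(G,\Pi)$. Let $J$ be the set of rows $x$ for which exactly one of $P(x)$ and $P'(x)$ is in $Y$. Let $\Delta$ be the number of rows with $P(x)\ne P'(x)$. Only free rows contribute to either. We show in turn that $J$ is small, that $\Delta$ is small, and that $\alpha$ is large.

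*The set $J$ is small.* Fix a row $x$. Let $G_x$ consist of $S\setminus\{x\}$ and the restriction of $P$ to this set. Let *experiment 0* be the hard distribution conditioned on $x$ being free. Let *experiment 1* be the same, except that $x$ is added to $X$ before $\Pi$ is generated. In either experiment let $b$ be the indicator of $P(x)\in Y$, which is a fair bit, and let $V=(G_x,Y,\Pi)$. Let $\nu_{ab}$ be the distribution of $V$ in experiment $a$, given $b$.

In both experiments $P$ and $X$ are independent given $(G_x,Y)$. With $Y$ fixed, $b$ depends only on $P$, and the choice of experiment affects only $X$. Averaging (3) over $P$ and $X$ therefore gives

$$\nu_{ab}(v)=\psi_a(v)\,\varphi_b(v)$$

for some nonnegative functions $\psi_a$ and $\varphi_b$. At every $v$,

$$\psi_0\min(\varphi_0,\varphi_1)\le\psi_1\min(\varphi_0,\varphi_1)+\varphi_1\max(\psi_0-\psi_1,0).$$

Summing over $v$, and writing $\|\cdot\|$ for total variation distance, we obtain

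$$\sum_v\min(\nu_{00},\nu_{01})\le\sum_v\min(\nu_{10},\nu_{11})+\|\nu_{01}-\nu_{11}\|. \tag{9}$$

In experiment 1, the check of the block containing $x$ is valid exactly when $b=1$. The verdict is part of $V$, so the first term on the right of (9) is at most $2\delta$.

For the second term, let $X_x$ be the indicator of $x\in X$, and put $\beta_x=I(\Pi;X_x\mid G,Y,\,x\in S)$. Conditioned on $b=1$, experiment $a$ gives $(G_x,P,y)$ the same law as the hard distribution conditioned on $x\in S$ and $X_x=a$. Given $x\in S$, the bit $X_x$ is fair and independent of $(G,Y)$, and $V$ is a function of $(G,Y,\Pi)$. So $I(V;X_x\mid x\in S)\le\beta_x$. This information is the average divergence of $\nu_{01}$ and $\nu_{11}$ from their mean. Pinsker's inequality then gives $\|\nu_{01}-\nu_{11}\|\le\sqrt{2\beta_x}$.

The bits $X_x$ for $x\in S$ are independent given $(G,Y)$. Hence

$$\tfrac12\sum_x\beta_x\le I(\Pi;X\mid G,Y)\le I(\Pi;y\mid G)\le\beta. \tag{10}$$

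In experiment 0 we have $G=G_x$, so $P$ and $P'$ are independent and identically distributed given $V$. With $u=\Pr[b=1\mid V]$,

$$\Pr[x\in J\mid x\text{ free}]=\mathbf E[2u(1-u)]\le\mathbf E[2\min(u,1-u)]=\sum_v\min(\nu_{00},\nu_{01}).$$

By (9), (10), and the concavity of the square root,

$$\mathbf E|J|\le\tfrac12\sum_x\bigl(2\delta+\sqrt{2\beta_x}\bigr)\le L\bigl(\delta+\sqrt{\beta/L}\bigr)\le L/100.$$

The binary entropy function is concave, increasing on $[0,1/2]$, and less than $0.081$ at $1/100$. Therefore $H(J)\le0.081L$.

*The number $\Delta$ is small.* The expected number of free targets is $L/2$, so $H(Y\mid G)=L/2$. By conditional independence and Lemma 3.4,

$$H(Y\mid G,\Pi,P,P')=H(Y\mid G,\Pi)\ge L/2-\beta.$$

Consider the permutation $P'\circ P^{-1}$ of the free targets. The set $J$ marks the places along its cycles at which membership in $Y$ changes. So, given $G$, $P$, and $P'$, the set $Y$ is determined by $J$ and one bit per cycle. The permutation moves $\Delta$ targets, so the number of its cycles is at most the number of free targets minus $\Delta/2$. Hence

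$$L/2-\beta\le0.081L+L/2-\mathbf E\Delta/2,$$

which gives $\mathbf E\Delta\le L/6$.

*The cost $\alpha$ is large.* Given $P'$, we can specify $P$ by the set of rows on which the two differ and the values of $P$ on those rows. Thus

$$H(P\mid G,\Pi)=H(P\mid G,\Pi,P')\le L+(L/6)\log M.$$

A block with $r$ free rows contributes $\log r!\ge r\log(r/e)$ to the entropy of $P$ given $G$. The latter function is convex and $\mathbf Er=M/2$, so $H(P\mid G)\ge(L/2)\log(M/2e)$. Since $\log M\ge41$,

$$\alpha\ge I(\Pi;P\mid G)\ge L\bigl(\tfrac13\log M-3\bigr)\ge(L/4)\log M.\qquad\square$$

**Theorem 5.2.** Every cell-probe structure for the path problem with $w=\Theta(\log n)$ and error $1/3$ makes $\Omega(N\log z/\log\log z)$ expected probes on some sequence of at most $N$ updates and at most $Q$ queries.

*Proof.* By Lemma 2.2 we may assume (2). A majority vote among a constant number of independent copies reduces the error to $1/200$. This multiplies the cost by a constant and adds a constant to $w$.

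Lemma 5.1 now gives $\alpha/\log M+\beta\ge hM/40000$. Take the record of Lemma 3.3 with $p=1/\ell$. Since $\log M\ge\ell$ and $w=O(\log M)$,

$$hM/40000\le O(\log\ell)\,(d+T/\ell)+2h.$$

The last term is less than half the left side, because $M\ge2^{41}$. So Lemma 3.2 applies with $K=O(\log\ell)=O(\log\log z)$. □

**Corollary 5.3.** A structure for dynamic trees or dynamic connectivity with $w=\Theta(\log n)$ and error $1/3$ has $t_q\ge n/(2t_u)^{O(t_u)}$. In particular, $t_u=o(\log n/\log\log n)$ implies $t_q\ge n^{1-o(1)}$.

*Proof.* Argue as for Corollary 4.3, using Theorem 5.2 and $j=\lceil(2t_u)^{c't_u}\rceil$ for a sufficiently large constant $c'$. □

## 6. Application to Double Scaling

We now substitute the operation counts of [1]. By a *general-purpose structure* we mean an on-line cell-probe structure, with $w=\Theta(\log n)$ and error $1/n$, that supports arbitrary legal sequences of *link*, *cut*, and *find-root* operations on $n$ vertices.

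**Corollary 6.1.** Let $m$ and $q$ be positive integers, and let $4\le U\le2^n$. Every general-purpose structure takes $\Omega(qnm\log\log U)$ expected time on some sequence of at most $qnm$ updates and at most $qm\log U$ path operations.

*Proof.* Apply Theorem 4.2 with $N=qnm$ and $Q=qm\lfloor\log U\rfloor$, so that $z=4+\lfloor\log U\rfloor$. □

With $q=\lceil\log(nC)\rceil$ these are, up to constant factors, the numbers of updates and augmentations allowed by the analysis of double scaling. The lower bound then has the same order as the $O(nm\log\log U\log(nC))$ bound of [1].

The agreement extends to the transportation problem. Suppose there are $n_1$ sources, $n_2$ sinks, and $m$ arcs, and let $n_0=\min\{n_1,n_2\}$. A refinement makes $O(n_0m)$ updates and $O((n_1+n_2)\log U)$ augmentations. If $(n_1+n_2)\log U\le n_0m$, Theorem 4.2 for a forest of $n_0$ vertices gives

$$\Omega\Bigl(n_0m\log\bigl(2+\tfrac{n_1+n_2}m\log U\bigr)\Bigr)$$

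for these counts. This matches the time per refinement in Theorem 5.1 of [1]. Bipartiteness alone does not help the structure. Our forests become bipartite, with sides of equal size, if each vertex is given a private successor through which its outgoing arc is routed.

The authors of [1] ask whether their methods can be modified so that $\log\log n$ replaces $\log\log U$. They also raise the possibility of making the number of augmentations independent of $U$. If the only facts used about the operations are their numbers, the first improvement requires the second, or else fewer updates.

**Corollary 6.2.** Let $1\le Q\le nm$. There is a general-purpose structure that performs all sequences of at most $nm$ updates and at most $Q$ path operations in $O(nm\log\log n)$ time if and only if $Q\le m(\log n)^{O(1)}$. There is one that does so in $O(nm)$ time if and only if $Q=O(m)$.

*Proof.* By Theorems 2.1 and 4.2, the best possible time is $\Theta(nm\log(4+Q/m))$. □

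## 7. Remarks

For logarithmic word length and polynomially small error, we have determined the complexity of on-line dynamic trees whenever the number of updates is at least the number of vertices and at least the number of path operations. It is $\Theta(N\log(4+Qn/N))$, and limiting the size of the trees achieves it. The factor $\log\log U$ of [1] is one instance of this formula. The choice $N=nm$, $Q=n^2$ gives the factor $\log(n^2/m)$ familiar from [6].

These results do not bound the complexity of minimum-cost flow, for which interior-point methods now give much faster algorithms when the data are polynomially bounded [4,15]. Nor do they show that double scaling generates our hard sequences. That algorithm links only arcs of a fixed network, in the order of fixed incidence lists. What the results show is that a faster implementation must either reduce the number of operations or exploit properties of this kind.

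Two questions remain open. The first is whether the factor $\log\log z$ can be removed from Theorem 5.2. It arises because naming a shared cell among those probed in $A$ costs $\log\ell$ bits in Lemma 3.3, while Lemma 5.1 requires only a constant amount of information per row. The second is how the trade-off changes when all links must belong to a sparse graph known in advance. Some change is certain. If that graph has bounded degree, the whole forest fits in $O(n/\log n)$ cells, so $O(1)$ probes per update and $O(n/\log n)$ probes per *find-root* suffice.
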